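# Starting from stale facts

Claude

*Autonomous unpublished manuscript*

### Self-correcting fixpoints, and the reachability barrier for Datalog

**Abstract.** The derivative of a fixpoint is computed by an iteration on changes. Started from the zero change, this iteration reuses the old result, but after a deletion it may keep facts that only support one another.

We determine which Datalog queries can be rewritten so that this never happens, when databases are unordered and the rewritten program may use auxiliary integer arguments. A query has a positive program that converges in finitely many rounds from every starting point exactly when it is an intersection of unions of conjunctive queries. This holds, in turn, exactly when undirected reachability has no order-free first-order reduction to it. Stratified negation of integer-free predicates does not enlarge the class.

Consequently transitive closure has no such program, and a monadic query has one only if it needs no recursion. Some P-complete queries have one even without integers.

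## 1 Introduction

Suppose that we have evaluated the program

$$tc(x,y)\leftarrow e(x,y)\qquad\qquad tc(x,y)\leftarrow e(x,z)\wedge tc(z,y)$$

on $e=\{(1,2),(2,1),(2,3)\}$, and that the edge $(2,3)$ is then deleted. It is tempting to keep the old value of $tc$ and reapply the rules until it settles. But $tc(1,3)$ and $tc(2,3)$ derive each other, so neither disappears.

We might try to break the circularity by recording path lengths:

$$d(x,y;1)\leftarrow e(x,y)\qquad\qquad d(x,y;n+1)\leftarrow e(x,z)\wedge d(z,y;n).$$

This program has only one fixpoint. Unfortunately, we never reach it:

| Round | Values of $n$ in $d(1,3;n)$ | Values of $n$ in $d(2,3;n)$ |
|---|---|---|
| 0 | 2, 4, 6, … | 1, 3, 5, … |
| 1 | 2, 4, 6, … | 3, 5, 7, … |
| 2 | 4, 6, 8, … | 3, 5, 7, … |
| 3 | 4, 6, 8, … | 5, 7, 9, … |

In network routing this is called *counting to infinity*.

The same difficulty arises for the derivatives of fixpoints introduced by Alvarez-Picallo, Eyers-Taylor, Peyton Jones and Ong [1]. They update a fixpoint using a map $\mathbf{adjust}$ on changes. Every fixpoint of $\mathbf{adjust}$ yields *some* fixpoint of the updated program, and under continuity assumptions the least yields the least. For Datalog, however, the least change is "delete everything", and iterating from it retraces evaluation from scratch. Iterating from the zero change, as in their acyclic worked example, is the procedure that just failed.

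Is the fault in the program or in the query? Here is a slightly different program:

$$r(x,y)\leftarrow e(x,y)\qquad\qquad r(x,y)\leftarrow e(x,z)\wedge\big(r(z,y)\vee r(z,z)\big).$$

It says that $x$ reaches $y$ or reaches a cycle. If $x$ reaches a cycle, then every fact $r(x,y)$ is derivable, so none is stale. If it does not, then $r(x,\cdot)$ is determined by induction on the longest path from $x$. So this program converges from *any* initial relation, although its recursion cannot be eliminated. We call such programs *self-correcting*, and ask which queries have one.

### 1.1 Contributions

Our main result (Theorem 8) characterises the Datalog queries that have a self-correcting program. The program may use integers, and stratified negation on integer-free predicates. It is given neither an order on the database nor its size.

We first show how to build a self-correcting program whenever every negative answer has a non-recursive explanation (Section 3). The resulting relations may be infinite, as $d$ is, and we make no claim about efficiency.

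We then show that if a single negative answer lacks an explanation, the query can simulate undirected reachability (Section 4). Next we show that no self-correcting stratified program computes reachability (Section 5). Thus the opening example displays the only obstruction.

Finally, we apply the theorem to path queries and monadic queries, and show that the class is undecidable (Section 6). The proofs are collected in the appendix.

## 2 Self-correcting programs

### 2.1 Programs

A *database* is a finite relational structure with non-empty domain. Queries are Boolean, and we identify a query with the class of databases that satisfy it. A *UCQ* is a finite union of conjunctive queries.

**Definition 1.** A *positive program* is a finite set of rules with a nullary goal. It has *database variables*, ranging over the domain, and *integer variables*, ranging over $\mathbb N$. Defined predicates may take arguments of both sorts. Bodies are built with $\wedge,\vee,\exists$ from defined atoms, database atoms, equalities, and arbitrary built-in relations on integers. Head variables need not occur in the body.

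A positive program without integers is *plain*. A *Datalog query* is one computed by the least fixpoint of a plain program.

A *stratified program* is a sequence of positive programs whose bodies may also use *tests*: arbitrary first-order formulae over the database relations and the integer-free predicates of earlier strata.

Ordinary stratified Datalog is a special case. On a database $A$, each stratum has a monotone immediate consequence operator $F_A$ on sets of facts, with the earlier strata held at their least fixpoints. We write $\bot$ and $\top$ for the empty and full sets of facts.

### 2.2 Expansions

**Lemma 2 (Normal form).** Every Datalog query has an equality-free plain program in which the variables of each rule are linearly ordered, the head lists an initial segment of them in order, and each defined body atom lists its variables in strictly increasing order.

Fix such a program for a query $Q$, with between $1$ and $k$ variables in each rule. An *expansion tree* is a finite tree of copies of rules, with the goal as the head of the root. Each defined body atom is the head of one child, whose other variables are fresh. For a node $v$, we write $\bar x_v$ for its head tuple and $\beta_v$ for its set of variables.

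The database atoms of the tree form an *expansion*. As usual, $A\in Q$ iff some expansion maps homomorphically to $A$.

**Lemma 3 (Trimming).** If $U\supseteq Q$ is a UCQ, then there is a UCQ $U'$ with $Q\subseteq U'\subseteq U$ whose disjuncts have treewidth less than $k$ and can be written with $k$ variables.

### 2.3 Derivatives and starting points

In [1], a change $\delta$ acts on a value $a$ to give $a\oplus\delta$. A derivative $\mathrm{ev}'$ of function application satisfies

$$(f\oplus\delta f)(a\oplus\delta)=f(a)\oplus \mathrm{ev}'((f,a),(\delta f,\delta)).$$

Given a fixpoint $a$ of $f$ and a change $\delta f$, one sets $\mathbf{adjust}(\delta)=\mathrm{ev}'((f,a),(\delta f,\delta))$.

**Proposition 4.** For every change $\delta$ and every $i$,
$$a\oplus\mathbf{adjust}^i(\delta)=(f\oplus\delta f)^i(a\oplus\delta).$$

So the values produced depend on the starting change, but not on our choice of derivative. We can therefore work directly with the operators.

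**Definition 5.** A program is *self-correcting* if, for every database $A$ and every stratum, $F_A^i(\bot)=F_A^i(\top)$ for some $i$.

A positive program is *maintainable from zero* if, whenever $A'$ is obtained from $A$ by deleting one tuple and keeping the domain, $F_{A'}^i(\mathbf{lfp}\,F_A)=\mathbf{lfp}\,F_{A'}$ for some $i$.

By monotonicity, self-correction means that iteration from any set of facts reaches the least fixpoint in finitely many rounds. Maintainability from zero asks this only of the zero change after a single deletion.

### 2.4 The characterisation

**Definition 6.** An *explanation* of $A\notin Q$ is a UCQ $U$ with $Q\subseteq U$ and $A\notin U$. The query $Q$ is *closed* if every $A\notin Q$ has an explanation, that is, if $Q$ is an intersection of UCQs.

For example, "there is a directed cycle" is closed. It implies that there is a walk of length $n$, which is false in an acyclic graph with $n$ vertices.

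**Definition 7.** *Reachability reduces to* $Q$ if there is a first-order interpretation $I$ such that, for every finite undirected graph $G=(V,E)$ and distinct $s,t\in V$,
$$I(G,s,t)\in Q\iff s\text{ and }t\text{ are connected}.$$
The domain of $I(G,s,t)$ is a non-empty subset of $V^m\times C$, for a fixed $m$ and a fixed finite set $C$. The domain and relations are defined by formulae using only $E$, $s$, $t$ and equality.

**Theorem 8.** For a Datalog query $Q$, the following are equivalent:

1. $Q$ has a self-correcting positive program with decidable built-in relations.
2. $Q$ has a positive program that is maintainable from zero.
3. $Q$ has a self-correcting stratified program.
4. $Q$ is closed.
5. Reachability does not reduce to $Q$.

Clearly (1) implies (2) and (3). Section 3 gives (2)⇒(4)⇒(1), Section 4 gives (5)⇒(4), and Section 5 gives (3)⇒(5).

A query $Q(\bar x)$ with outputs is handled through the Boolean query $\exists\bar x.\,\mathit{ans}(\bar x)\wedge Q(\bar x)$, where $\mathit{ans}$ is a fresh database relation. One has a self-correcting program iff the other does. In one direction we add a non-recursive rule. In the other we add parameters $\bar x$ to every predicate and replace $\mathit{ans}(\bar y)$ by $\bar y=\bar x$.

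## 3 Explanations and races

A positive program that retracts its goal in finitely many rounds has, in effect, found an explanation.

**Proposition 9.** If $Q$ has a positive program that is maintainable from zero, then $Q$ is closed.

For the converse we run two computations against each other. One rises from $\bot$ in search of a derivation, and the other falls from $\top$ in search of a refutation. A single program can record which of them finishes first.

**Theorem 10 (Races).** Let $F$ and $C$ be positive programs with goals $g$ and $h$. Suppose that for every database $A$,
$$A\in Q\iff \exists i.\ g\in F_A^i(\bot)\iff\forall i.\ h\in C_A^i(\top).$$
Then $Q$ has a self-correcting positive program using only the built-in relations of $F$ and $C$. It is plain if both of them are.

**Corollary 11.** A Datalog query has a self-correcting plain program iff it is also computed by the greatest fixpoint of a plain program.

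With integers, the falling computation can try every explanation.

**Proposition 12.** Every closed Datalog query has a self-correcting positive program with decidable built-in relations.

## 4 Cylinders and reachability

### 4.1 Cylinders

**Definition 13.** Let $A$ be a database, and $G=(V,E)$ a graph with distinct vertices $s,t$. The database $A[G,s,t]$ has elements $[v,a,b]$ for $v\in V$ and $a,b\in A$, subject to the identifications
$$[s,a,b]=a,\qquad [t,a,b]=b,\qquad [v,a,a]=a.$$
It contains $R([v_1,a_1,b_1],\dots,[v_j,a_j,b_j])$ whenever $R(\bar a)$ and $R(\bar b)$ hold in $A$, and the $v_i$ are all equal or all lie on one edge.

The *cylinder* $\mathrm{Cyl}_n(A)$, for $n\ge1$, is the case where $G$ is the path $0,1,\dots,n$, with $s=0$ and $t=n$.

The inclusion $A\subseteq\mathrm{Cyl}_n(A)$ is a homomorphism. The new elements let us pass gradually from one map into $A$ to another.

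**Proposition 14.** If reachability does not reduce to the Datalog query $Q$, then for every $A\notin Q$ there is an $n$ with $\mathrm{Cyl}_n(A)\notin Q$.

### 4.2 A game on expansion trees

If $A\notin Q$ has no explanation, then there are expansions whose small pieces all map to $A$. We want to use cylinders to join these partial maps into one, which would put an iterated cylinder in $Q$. The difficulty is that a variable can live for arbitrarily long, so distant parts of a tree still interact. We therefore sort the edges of the tree by the age of the variables they discard.

For an edge from $v$ to a child $w$, its *priority* is the length of the longest common prefix of $\bar x_v$ and $\bar x_w$. The *$p$-regions* are the components left after removing the edges of priority less than $p$. The whole tree is one $0$-region, and the $(k+1)$-regions are single nodes.

**Definition 15.** Let $v$ be a node of an expansion tree, and $c$ a partial map from $\bar x_v$ to $A$. In a play *over $A$ from $(v,c)$*, Spoiler picks nodes in the subtree at $v$, each equal to or below the previous one. Duplicator answers a pick $w$ with a map $\beta_w\to A$. It must satisfy the database atoms at $w$, and agree with $c$ and her earlier answers.

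In the *$(p,N)$-game*, Spoiler makes at most $N$ picks in each $p$-region. Duplicator wins if she can always answer. By default, play is from the root with $c$ empty.

We will raise $p$ one step at a time by alternating two operations. The first changes the tree, and the second changes the database.

**Lemma 16 (Shortening).** For each $A$ and $p$ there is a $d$, independent of $N$, with the following property. If Duplicator wins the $(p,N)$-game over $A$ on some expansion tree, then she wins it on one whose branches each meet at most $d$ $p$-regions.

**Lemma 17 (Blending).** Let $v$ be the top node of a $p$-region $R$. Suppose that Duplicator wins the $(0,(2nk+1)N+1)$-game over $A$ from $(v,c)$. Then over $\mathrm{Cyl}_n(A)$, from $(v,c)$, she has a strategy that answers every play with at most $N$ picks in each $(p+1)$-region inside $R$, and at most $N$ picks outside $R$.

**Theorem 18.** If a Datalog query is not closed, then reachability reduces to it.

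## 5 Reachability is not self-correcting

We now construct graphs on which self-correcting programs compute nothing beyond first-order logic. The graphs look locally like trees, but have so many long paths that a derivation can always be rerouted.

**Lemma 19.** For every $n\geq 1$ there are an integer $m=m_n>n$ and a finite regular graph $X_n$ such that:

- the girth exceeds $2n+3$;
- the degree exceeds $4(3mn^2)^4$;
- a random walk of $m$ steps from any vertex ends at any given vertex with probability between $1/(2|X_n|)$ and $2/|X_n|$.

Let $G_n$ consist of two disjoint copies of $X_n$. Fix a non-principal ultrafilter on the indices, to which "almost all" will refer. Let $M$ be the ultraproduct of the $G_n$. It is an $\aleph_1$-saturated forest in which every vertex has infinite degree.

Fix $1\le k,r\le n$ and put $L=3m_nk$. The *hull* of a tuple in $M$ is the least subforest that contains the tuple, and contains every path of length at most $L$ between two of its own vertices. A map from a finite forest to a graph is *faithful* if it preserves the truncated distance $d_r=\min(\mathrm{dist},r+1)$.

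**Lemma 20 (Extension).** Assign one of the two copies of $X_n$ to each component of $M$. Let $\bar a'$ be a tuple of at most $k$ vertices of $M$, and $\bar a$ a subtuple. Every faithful map from the hull of $\bar a$ to $G_n$ that respects the assignment extends to such a map on the hull of $\bar a'$.

**Theorem 21 (Collapse).** In a self-correcting stratified program on graphs, each integer-free predicate agrees with a single first-order formula on almost all $G_n$.

**Corollary 22.** If $Q$ has a self-correcting stratified program, then reachability does not reduce to $Q$.

## 6 Consequences for Datalog

A *context-free path query* asks for the pairs of vertices in an edge-labelled graph that are joined by a walk whose label lies in a fixed context-free language.

**Corollary 23.** A context-free path query has a self-correcting stratified program iff its language is finite. In particular, transitive closure has none.

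A plain program is *monadic* if its defined predicates have arity at most one.

**Corollary 24.** A monadic Datalog query has a self-correcting stratified program iff it is a UCQ.

The rewritten program here may have any arity. Outside these fragments, self-correction is compatible with hard recursion.

**Corollary 25.** Some P-complete query has a self-correcting plain program.

**Corollary 26.** It is undecidable whether the query of a given plain program satisfies the conditions of Theorem 8.

The dialect of [1] also permits recursion through *universal* quantifiers, and there the barrier disappears. By Immerman's theorem [9], on finite structures the complement of a Datalog query is the goal of a single positive first-order induction. Its dual can serve as $C$ in Theorem 10, whose proof needs only monotonicity and substitution. So in that dialect every Datalog query has a self-correcting program without integers. This last fact is essentially due to Flum, Kubierschky and Ludäscher [6]. Theorem 21 shows that stratified negation cannot replace the universal recursion.

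## 7 Related work

### 7.1 Incremental maintenance

Circular support is the familiar reason why counting derivations does not suffice for recursive views. DRed and its successors deal with it by overdeleting, or by searching for alternative derivations [7, 15]. DBSP [2] retains the intermediate iterations, and Yang, Chajed and Reps [17] study how to detect its convergence. These methods keep the program and add control around it, so our lower bound does not apply to them. We keep the iteration and vary the program. Convergence from arbitrary states is Dijkstra's notion of self-stabilisation [4].

### 7.2 Unique fixpoints

The closest earlier result is that of [6], where every fixpoint query is reduced to a game without draws. Theorem 10 is a form of Moschovakis's stage comparison [14], arranged so that no universal quantifier is introduced. We know of no earlier characterisation for existential recursion, where, as we have seen, not every query can be rewritten.

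### 7.3 Constraint satisfaction

Our cylinder is a variant of the product with a path that Larose, Loten and Tardif [10] use to characterise first-order constraint satisfaction problems. Larose and Tesson [11] show that all other finite-domain problems are hard for logarithmic space. Dorochko and Wrona [5] extend that dichotomy to first-order expansions of finitely bounded homogeneous model-complete cores.

Theorem 18 concerns arbitrary Datalog queries, which need not have such a template. Its dividing line is also different, since the closed side contains P-complete queries. The priorities in its proof are in the spirit of latest appearance records [8].

## 8 Future work

We do not know whether the integers in Theorem 8 can be dropped. By Corollary 11, this asks whether every closed Datalog query is computed by the greatest fixpoint of a plain program.

Our lower bound for stratified programs assumes convergence from every start, and negates only integer-free predicates. It would be interesting to remove either restriction.

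## 9 Conclusions

We have identified the Datalog queries whose derivatives can, after a rewriting with integers, be computed from any starting change. They are the queries whose negative answers have non-recursive explanations. Every other Datalog query simulates reachability, and inherits its need to count to infinity.

## Appendix A: Proofs

### A.1 Self-correcting programs

**Proof of Lemma 2.** Split the rules so that their bodies are conjunctions. Replace each rule by all the rules obtained by identifying variables in a way that makes its equalities trivial, and drop those equalities. Replace each defined atom by a predicate that records its pattern of repetitions and is applied to its distinct variables.

The new rules are sound. They are also complete, since a ground rule instance is simulated by the identification given by its own equalities.

Finally, make a copy of each predicate for each permutation of its arguments. Order each rule's variables with the head first, and use the appropriate copy for each body atom. ∎

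**Proof of Lemma 3.** Each expansion, viewed as a database, lies in $Q$ and so satisfies a disjunct of $U$. Keep only the variables and atoms that witness this. The resulting conjunctive queries have bounded size, so there are finitely many up to renaming. Their union $U'$ satisfies $Q\subseteq U'\subseteq U$.

Each disjunct inherits a tree decomposition with bags of size at most $k$. Reusing variables down that tree writes it with $k$ variables. ∎

**Proof of Proposition 4.** Since $f(a)=a$, the equation for $\mathrm{ev}'$ reads $(f\oplus\delta f)(a\oplus\delta)=a\oplus\mathbf{adjust}(\delta)$. Apply it $i$ times. ∎

### A.2 Explanations and races

**Proof of Proposition 9.** Let $B^+$ be the database with the domain of $B$ and all relations full. Define
$$U_i=\{B:\ \mathit{goal}\in F_B^i(\mathbf{lfp}\,F_{B^+})\}.$$
Since $\mathbf{lfp}\,F_B\subseteq\mathbf{lfp}\,F_{B^+}$, we have $Q\subseteq U_i$.

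Each $U_i$ is a UCQ. In $B^+$ all database atoms are true, so a derivation imposes only equalities on its database variables. Hence, for a fixed predicate $P$ and fixed integers $\bar n$, the condition $P(\bar b;\bar n)\in\mathbf{lfp}\,F_{B^+}$ is a disjunction of conjunctions of equalities on $\bar b$, independent of $B$. Now unfold the goal $i$ times, and expand the integer quantifiers into disjunctions. The result is a union of conjunctive queries with boundedly many variables, and there are only finitely many of those.

Let $A\notin Q$. Pass from $A_0=A^+$ to $A_j=A$ by single deletions, and let $i_l$ rounds suffice for the $l$-th deletion. We have $F_A\le F_{A_l}$ pointwise, so by induction
$$F_A^{\,i_1+\dots+i_l}(\mathbf{lfp}\,F_{A^+})\subseteq\mathbf{lfp}\,F_{A_l}.$$
Taking $l=j$ gives $A\notin U_{i_1+\dots+i_j}$. ∎

**Proof of Theorem 10.** Using disjunction and equality, give each predicate a single rule with distinct head variables. Obtain $\hat F$ by adding the disjunct $g$ to every body of $F$, and $\hat C$ by adding the conjunct $h$ to every body of $C$. Fix $A$, and put $X_i=\hat F^i(\bot)$ and $Y_i=\hat C^i(\top)$.

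- If $A\in Q$, then $X_i=\top$ for some $i$, while $Y_i=C^i(\top)$ always contains $h$.
- If $A\notin Q$, then $Y_i=\bot$ for some $i$, while $X_i=F^i(\bot)$ never contains $g$.

For facts $p$ of $F$ and $q$ of $C$, let
$$a(p)=\min\{i:p\in X_i\},\qquad b(q)=\min\{i:q\notin Y_i\},$$
where $\min\emptyset=\infty$. In both cases there is a finite $i_0$ with $\min(a(p),b(q))\le i_0$ for all $p,q$. Moreover $A\in Q$ iff $a(g)<b(h)$.

Define an operator on sets $S$ of pairs of facts by
$$(p,q)\in H(S)\iff q\in\hat C\Big(\big\{q':\ p\in\hat F(\{p':(p',q')\in S\})\big\}\Big).$$
This is the operator of a positive program with one predicate for each pair of predicates. Its body for $(p,q)$ is the body for $q$, with each defined atom $q'$ replaced by the body for $p$, in which each defined atom $p'$ is replaced by $(p',q')$.

We prove two claims by induction.

*(a) $X_i\times Y_i\subseteq H^i(\bot)$.* This is trivial for $i=0$. Suppose $S\supseteq X_i\times Y_i$ and $p\in X_{i+1}$. For every $q'\in Y_i$, the innermost set contains $X_i$, so its image under $\hat F$ contains $p$. Thus the argument of $\hat C$ contains $Y_i$, and $(p,q)\in H(S)$ for all $q\in Y_{i+1}$.

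*(b) For $i\ge1$, no $(p,q)\in H^i(\top)$ has both $p\notin X_{i-1}$ and $q\notin Y_i$.* For $i=1$, this holds because $\hat C$ takes values inside $Y_1$. Suppose that $S$ has the property for $i$, and that $p\notin X_i$. For every $q'\notin Y_i$, the innermost set lies in $X_{i-1}$, so its image under $\hat F$ omits $p$. Thus the argument of $\hat C$ lies in $Y_i$, and $(p,q)\in H(S)$ forces $q\in Y_{i+1}$.

If $a(p)<b(q)$, then (a) with $i=a(p)$ puts $(p,q)$ in $H^{i_0}(\bot)$. Otherwise, (b) with $i=b(q)$ excludes it from $H^{i_0}(\top)$. Hence
$$H^{i_0}(\bot)=H^{i_0}(\top)=\{(p,q):a(p)<b(q)\}.$$
Take $(g,h)$ as the goal. ∎

**Proof of Corollary 11.** A self-correcting program has equal least and greatest fixpoints. Conversely, a plain program has finitely many facts on each database, so iteration from $\top$ reaches its greatest fixpoint and Theorem 10 applies. ∎

**Proof of Proposition 12.** Containment of a Datalog query in a UCQ is decidable [3]. So there is a computable enumeration $U_0,U_1,\dots$ of the existential positive sentences in the variables $\bar y=y_1,\dots,y_k$ that are implied by $Q$. By closedness and Lemma 3, $Q=\bigcap_jU_j$.

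Code formulae by integers, and let $C$ be the following program. Here $\alpha$ ranges over the finitely many atomic formulae, including true and false.

$$\begin{aligned}
T(\bar y;\ulcorner\alpha\urcorner)&\leftarrow\alpha\\
T(\bar y;\ulcorner\varphi\circ\psi\urcorner)&\leftarrow T(\bar y;\ulcorner\varphi\urcorner)\circ T(\bar y;\ulcorner\psi\urcorner)&&(\circ\in\{\wedge,\vee\})\\
T(\bar y;\ulcorner\exists y_l.\varphi\urcorner)&\leftarrow\exists y_l.\,T(\bar y;\ulcorner\varphi\urcorner)&&(1\le l\le k)\\
W(j)&\leftarrow W(j+1)\wedge\exists\bar y.\,T(\bar y;\ulcorner U_j\urcorner)\\
h&\leftarrow W(0)
\end{aligned}$$

These are finitely many rules, with decidable built-in relations on the codes.

In the iteration from $\top$, the relation $T(\cdot\,;\ulcorner\varphi\urcorner)$ always contains the value of $\varphi$. It equals that value once the number of rounds exceeds the depth of $\varphi$. So if all the $U_j$ hold, then every $W(j)$ persists, as does $h$. If some $U_j$ fails, then $W(j)$ disappears after finitely many rounds, and $h$ disappears at most $j+1$ rounds later. Now apply Theorem 10. ∎

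### A.3 Cylinders and reachability

**Proof of Proposition 14.** Suppose that $A\notin Q$, but $\mathrm{Cyl}_n(A)\in Q$ for every $n$. Representing $a$ by $(s,a,a)$ makes $(G,s,t)\mapsto A[G,s,t]$ a first-order interpretation with domain inside $V\times A^2$.

A path of length $n$ from $s$ to $t$ induces a homomorphism $\mathrm{Cyl}_n(A)\to A[G,s,t]$, so in that case $A[G,s,t]\in Q$.

If there is no path, send $[v,a,b]$ to $a$ when $v$ is connected to $s$, and to $b$ otherwise. This respects the identifications and is a homomorphism to $A$, so $A[G,s,t]\notin Q$. Thus reachability reduces to $Q$. ∎

**Proof of Lemma 16.** Give the top node $v$ of each $p$-region a *type*. It consists of the head predicate of $v$, and the set of partial maps $c$ from argument positions to $A$ such that Duplicator wins the $(p,N)$-game from $(v,c)$. Let $d$ be the number of possible types, which does not depend on $N$.

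Take a smallest tree on which she wins. Suppose that region tops $v$ and $v'$ have the same type, with $v'$ strictly below $v$. Replace the subtree at $v$ by a renamed copy of the subtree at $v'$. A priority depends only on the parent's rule and body atom, so priorities are preserved.

On the new tree, Duplicator follows her old strategy until Spoiler first enters the replaced subtree. The only variables of that subtree to have been assigned lie in $\bar x_v$. Call this assignment $c$. Her old strategy wins from $(v,c)$ in the old subtree, so by equality of types she wins from $(v,c)$ in the new one. This contradicts minimality. ∎

**Proof of Lemma 17.** For $w$ in the subtree at $v$, let $\tau(w)$ count the edges of priority exactly $p$ that lie both in $R$ and on the path from $v$ to $w$. Put $\ell(w)=\lfloor\tau(w)/k\rfloor$. For a variable $e\notin\beta_v$ of the subtree, put $\lambda(e)=\ell(u)$, where $u$ is the highest node containing $e$. We first show that
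$$e\in\beta_w\setminus\beta_v\implies\lambda(e)\in\{\ell(w)-1,\ \ell(w)\}.\tag{$*$}$$

The variable $e$ occurs in every head tuple strictly below $u$ on the way to $w$. Its position never increases, since tuples are sorted and fresh variables come last. Within $R$, every such tuple begins with the first $p$ entries of $\bar x_v$, so the position of $e$ exceeds $p$. An edge of priority exactly $p$ discards the entry in position $p+1$, since that entry would otherwise extend the common prefix. So each such edge in $R$, apart from the edge leaving $u$, lowers the position of $e$. Hence $\tau(w)-\tau(u)\le k$, which gives $(*)$.

*The strategy.* Duplicator privately feeds the pick $v$ to her strategy over $A$, obtaining $h:\beta_v\to A$. She then makes independent copies of the resulting play, indexed by the integers $j\ge-1$.

When Spoiler picks $w$, she sets $j=j(w)=\lceil\ell(w)/n\rceil-1$, so that
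$$jn\le\ell(w)-1<\ell(w)\le(j+1)n.$$
She feeds $w$ to copies $j$ and $j+1$, obtaining maps $h_j$ and $h_{j+1}$. Her answer is $h(e)$ for $e\in\beta_v$, and otherwise
$$e\mapsto[\lambda(e)-jn,\ h_j(e),\ h_{j+1}(e)].$$

*The copies can answer.* Copy $j$ receives the picks with $j(w)\in\{j-1,j\}$, which involve at most $2nk$ values of $\tau$. On a branch, the nodes of $R$ with a given value of $\tau$ lie in one $(p+1)$-region. So the copy receives the initial pick, at most $2nkN$ further picks in $R$, and at most $N$ outside $R$.

*The atoms are satisfied.* For $e\in\beta_v\cap\beta_w$ we have $h(e)=[\ell(w)-jn,h_j(e),h_{j+1}(e)]$, since both copies agree with $h$. So by $(*)$, all first coordinates can be taken on one edge of the path $0,\dots,n$. Both $h_j$ and $h_{j+1}$ satisfy the atoms at $w$, and hence so does the answer.

*The answers agree.* This is clear on $\beta_v$, where $h$ extends $c$. Let $e\notin\beta_v$ occur in picks $w$ and $w'$. If $j(w)=j(w')$, then the same two copies answered both. If $j=j(w)<j(w')$, then $(*)$ forces $j(w')=j+1$ and $\lambda(e)=(j+1)n$. The two answers are then
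$$[n,h_j(e),h_{j+1}(e)]\quad\text{and}\quad[0,h_{j+1}(e),h_{j+2}(e)].$$
Copy $j+1$ received both picks, and both answers equal its value $h_{j+1}(e)$. ∎

**Proof of Theorem 18.** Suppose that $Q$ is not closed, but that reachability does not reduce to it. Consider the statement

> $S_p$: there is an $A\notin Q$ such that, for every $N$, Duplicator wins the $(p,N)$-game over $A$ on some expansion tree.

*$S_0$ holds.* Let $A\notin Q$ have no explanation. Suppose that for some $N$, Spoiler wins the $(0,N)$-game on every tree. A winning strategy picks at most $\sum_{i<N}|A|^{ki}$ different nodes over all of Duplicator's replies. The atoms at these nodes cannot be satisfied together in $A$, or she could answer from one satisfying assignment. So every expansion contains a conjunctive query of bounded size that is false in $A$. The union of these is an explanation, which is a contradiction.

*$S_p$ implies $S_{p+1}$.* We prove the following claim by induction on $d$.

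> For each $A\notin Q$ there is an $A'\supseteq A$ with $A'\notin Q$, such that for each $N$ there is an $N^*\ge N$ with this property. Let $v$ be the top of a $p$-region, and let each branch from $v$ meet at most $d$ $p$-regions. If Duplicator wins the $(0,N^*)$-game over $A$ from $(v,c)$, then she wins the $(p+1,N)$-game over $A'$ from $(v,c)$.

The case $d=0$ is vacuous. For $d>0$, Proposition 14 gives $A_1=\mathrm{Cyl}_n(A)\notin Q$. Apply the claim for $d-1$ to $A_1$, obtaining $A'$ and, for each $N$, a bound $N_1$. Put $N^*=(2nk+1)N_1+1$.

Duplicator follows the strategy of Lemma 17, with parameter $N_1$, while Spoiler stays in the region of $v$. If he leaves it, he enters the subtree at a region top $v'$ immediately below. Let $c'$ be the current partial assignment to $\bar x_{v'}$. Her strategy could answer any $N_1$ picks in that subtree, so she wins the $(0,N_1)$-game over $A_1$ from $(v',c')$. She now switches to the strategy over $A'$ given by the induction hypothesis. This proves the claim.

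Let $A$ witness $S_p$. By Lemma 16, its trees can be chosen with at most $d$ $p$-regions per branch, for one fixed $d$. Winning the $(p,N^*)$-game implies winning the $(0,N^*)$-game. So the database $A'$ from the claim witnesses $S_{p+1}$.

*$S_{k+1}$ is false.* In the $(k+1,1)$-game, Spoiler may pick every node along a branch. Assign to each node the answer that a winning strategy gives after the whole path from the root has been picked. Parents and children agree, so these maps combine into a homomorphism from the expansion to $A$. Then $A\in Q$.

These three facts are contradictory. ∎

### A.4 Reachability is not self-correcting

**Proof of Lemma 19.** We use two published results.

- Let $p<q$ be primes congruent to $1$ modulo $4$, with $p$ a square modulo $q$. Then there is a $(p+1)$-regular graph on $q(q^2-1)/2$ vertices, of girth at least $2\log_pq$, all but one of whose eigenvalues have absolute value at most $2\sqrt p$ [13].
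- The least prime congruent to $1$ modulo $a$ is bounded by a fixed polynomial in $a$ [12].

Take a prime $p>16$ with $p\equiv1\pmod 4$, and let $q$ be the least prime congruent to $1$ modulo $4p^{n+2}$. By quadratic reciprocity, $p$ is a square modulo $q$. The resulting graph $X$ has girth above $2n+3$. It has at most $p^C$ vertices, where $C$ depends only on $n$.

The $m$-step transition probabilities differ from $1/|X|$ by at most $(2\sqrt p/(p+1))^m\le p^{-m/4}$. Fix $m>\max(n,4C+4)$, so that this error is at most $1/(2|X|)$. Since $m$ does not depend on $p$, we can now choose $p$ large enough for the degree bound. ∎

**Proof of Lemma 20.** Let $H\subseteq H'$ be the two hulls. A hull is built from its tuple by at most $k-1$ additions of a path of length at most $L$ joining different components. So it has at most $kL\le\sigma:=3mn^2$ vertices. Its leaves belong to the tuple, so fewer than $k$ of its vertices have degree above two. Distinct components of a hull are more than $L>r$ apart in $M$, so $d_r$ is the same in the hull as in $M$.

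Let $D$ be the degree of $X_n$. We show that a faithful map $\phi$ can be extended along three operations, always staying in the assigned copy.

*(i) Adding a leaf at $x$.* Send the leaf to a uniformly random neighbour of $\phi(x)$. Consider an old vertex $z$. If $\mathrm{dist}(\phi x,\phi z)\le r+1$, then by the girth bound all but at most one neighbour of $\phi x$ is one step further from $\phi z$. Otherwise every neighbour is at distance at least $r+1$ from $\phi z$. So each old vertex rules out at most one neighbour. On a forest with $j$ vertices, the extension therefore fails to be faithful with probability at most $j/D$.

*(ii) Adding an isolated vertex.* If the assigned copy is unused, choose any vertex in it. Otherwise use (i) to grow a path of length $r+1$ from a vertex mapped to that copy, and keep only its end.

*(iii) Joining vertices $x,y$ of different components, mapped to the same copy, by a new path of length $l\ge3m$.* Assume that the resulting forest has at most $\sigma$ vertices. Send the path to a random walk of length $l$ from $\phi x$, conditioned to end at $\phi y$.

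Fix two vertices of the enlarged forest. The path contains three edge-disjoint stretches of $m$ edges, and one of them has neither vertex in its interior. Deleting this interior does not alter $d_r$ for our pair, because $m>r$. It leaves two pendant paths, at $x$ and at $y$.

Let $P$ be the transition matrix. Compared with two independent unconditioned walks, the images of these pendant paths have density
$$P^m(u,u')/P^l(\phi x,\phi y)\le4,$$
where $u,u'$ are their ends. Here the entries of $P^l$ obey the same bounds as those of $P^m$, being averages of them. By (i), independent walks fail to be faithful with probability at most $\sigma^2/D$. So our pair gets the wrong truncated distance with probability at most $4\sigma^2/D$. Summing over pairs gives at most $4\sigma^4/D<1$, so some walk is faithful.

It remains to build $H'$ from $H$ by these operations. Start from $H'$. While two components of $H$ are connected in the current forest, take a shortest path between different components of $H$. Its interior avoids $H$, its length exceeds $3mk$, and it has fewer than $k$ branching vertices. It therefore contains a stretch of length at least $3m$ whose interior vertices have degree two. Delete that interior.

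When this process stops, each component contains at most one component of $H$. The remaining forest is thus obtained from $H$ by (i) and (ii). Restore the deleted stretches by (iii). ∎

**Proof of Theorem 21.** The forest $M$ has infinite degrees and, by saturation, infinitely many components. Finite partial maps that preserve distances in $\mathbb N\cup\{\infty\}$ therefore form a back-and-forth system. By compactness and Łoś's theorem, we obtain the following.

> (†) For each first-order formula there is an $r$ such that, on $M$ and on almost all $G_n$, it is equivalent to a Boolean combination of conditions $\mathrm{dist}(x,y)\le j$ with $j\le r$.

We argue by induction on the strata. By the induction hypothesis and (†), the tests of the current stratum agree on almost all $G_n$ with such Boolean combinations, for a common $r\ge1$. Replace the tests by these combinations. Split the rules into conjunctive ones, and let $k\ge1$ bound the number of database variables in each. This defines an operator $F$ on every graph, including $M$, with integers still ranging over $\mathbb N$.

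Let $P$ be an integer-free predicate of the stratum. Its value in $F^i(\top)$ is defined on all graphs by a first-order formula $\theta_i$. Indeed, unfolding $i$ times and expanding the integer quantifiers gives a disjunction of existentially quantified conjunctions of tests. These have boundedly many variables, so there are only finitely many. By self-correction, on almost all $G_n$ the final value of $P$ is defined by $\bigwedge_i\theta_i$.

*Simulation.* Fix $n\ge k,r$ and an assignment as in Lemma 20. Call $\bar a$ in $M$ and $\bar b$ in $G_n$ *linked* if $\bar a\mapsto\bar b$ extends to a faithful map on the hull of $\bar a$ that respects the assignment. For linked tuples, every predicate $P'$ of the stratum and all integers $\bar z$,
$$P'(\bar a;\bar z)\in F^i_M(\top)\implies P'(\bar b;\bar z)\in F^i_{G_n}(\top).$$
This is trivial for $i=0$. For the inductive step, take a rule instance deriving the fact in $M$. Lemma 20 extends the link to all its database variables. The tests are preserved because $d_r$ is. Subtuples of linked tuples are linked, so the induction hypothesis applies to the defined body atoms.

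*Compactness.* To each tuple $\bar a$ in $M$ of the arity of $P$, we attach a formula $\rho_{\bar a}(\bar x)$ that it satisfies.

- If $\bar a$ fails some $\theta_i$, let $\rho_{\bar a}=\neg\theta_i$. This implies $\neg P$ on almost all $G_n$.
- Otherwise, let $K$ be the finite forest formed by the entries of $\bar a$ and all paths in $M$ between them. Let $\rho_{\bar a}(\bar x)$ say that some faithful map on $K$ sends $\bar a$ to $\bar x$.

In the second case, suppose that $\rho_{\bar a}(\bar b)$ holds in $G_n$, with $n\ge k,r$. Each component of $K$ is mapped into one copy of $X_n$, and distinct components of $K$ lie in distinct components of $M$. So the map respects some assignment. Since $K$ contains the hull of $\bar a$, the tuples are linked. By simulation, $\bar b$ satisfies every $\theta_i$. Thus $\rho_{\bar a}$ implies $P$ on almost all $G_n$.

There are countably many formulae $\rho_{\bar a}$, and every tuple of $M$ satisfies one of them. By saturation, finitely many suffice. By Łoś's theorem, the same finite family covers the tuples of almost all $G_n$. On almost all $G_n$, therefore, $P$ is the disjunction of those members of the family that come from the second case. ∎

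**Proof of Corollary 22.** Suppose that $I$ reduces reachability to $Q$, and translate the program along $I$. Each database argument becomes $m$ vertex arguments and an index from $C$, and every predicate gains parameters $s,t$. Database atoms, equalities and tests become tests. In each rule we also test that $s\ne t$ and that all variables denote elements of $I(G,s,t)$.

Facts that violate these guards are false after one round and are never consulted. On the remaining facts, each new operator is the finite product, over pairs $(s,t)$, of the old operators on $I(G,s,t)$. So the translated program is self-correcting, and it has an integer-free predicate expressing that distinct vertices $s,t$ are connected.

By Theorem 21 and (†), this predicate depends only on $d_r(s,t)$ on almost all $G_n$, for some fixed $r$. But for $n\ge r$, the graph $G_n$ has both a pair at distance $r+1$ and a disconnected pair. ∎

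### A.5 Consequences for Datalog

**Proof of Corollary 23.** A finite language needs no recursion. For an infinite language, consider the Boolean version of the query. Let $A$ have two vertices $s,t$, a loop with every label at each, and the fact $\mathit{ans}(s,t)$. The query is false in $A$.

Let $U$ be a UCQ containing the query. Take a word of the language that is longer than every disjunct of $U$. Form a path spelling this word, and mark its ends by $\mathit{ans}$. Some disjunct maps into this database while missing an edge of the path. Without that edge the database maps to $A$, so $A\in U$. Hence $A$ has no explanation, and Theorem 8 applies. ∎

**Proof of Corollary 24.** A UCQ needs no recursion. For the converse, Theorem 8 lets us assume that the monadic query $Q$ is closed. Let $k$ also bound the number of variables in the rules of its monadic program.

We use the following result of [16], which holds more generally for bounded expansion. Fix a finite signature and $k$. Then there is an $N$ such that every structure $B$ of treewidth less than $k$ maps homomorphically to a structure $B'$ with at most $N$ elements, all of whose substructures with at most $k$ elements map homomorphically to $B$. By restricting $B'$, we may take the first map to be surjective.

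Let $B\notin Q$ have treewidth less than $k$. Expand it with the least-fixpoint value of each unary predicate $P$ and with its complement $\bar P$, and form $B'$. Each element of $B'$ satisfies $P$ or $\bar P$. Interpret the nullary predicates as in $B$. A violated rule in $B'$ would be witnessed by atoms on at most $k$ elements, using $\bar P$ for a false unary head. It would therefore map to a violation in $B$. So $B'$ satisfies the rules with the goal false, and its underlying database is outside $Q$.

Only finitely many such databases $B'$ arise. Let $U\supseteq Q$ be the conjunction of their explanations, which is again a UCQ. It is false in every $B\notin Q$ of treewidth less than $k$. Take $U'$ from Lemma 3. Each of its disjuncts, viewed as a database, has treewidth less than $k$ and satisfies $U$, so it lies in $Q$. Hence $Q=U'$. ∎

**Proof of Corollary 25.** On databases describing monotone circuits of fan-in two, consider the Datalog query "the output gate is derivably true, or the wiring has a directed cycle". It is P-complete, since on acyclic wirings it is the monotone circuit value problem.

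Let $C$ consist of the usual rules for gate values, the rule $w(x)\leftarrow\mathit{wire}(x,y)\wedge w(y)$, and a goal saying that the output is true or $w$ is non-empty. On a cyclic wiring, $w$ is non-empty in the greatest fixpoint. On an acyclic wiring, $w$ is empty and the gate values are uniquely determined. So the greatest fixpoint of $C$ computes the query, and Corollary 11 applies. ∎

**Proof of Corollary 26.** It is undecidable whether a context-free language $\Lambda\subseteq\Sigma^+$ equals $\Sigma^+$. On $\Sigma$-labelled graphs with marked sources and targets, let $\mathit{Cyc}$ say that there is a directed cycle. Let $\mathit{Path}_\Lambda$ say that some walk from a source to a target has its label in $\Lambda$. Let $\mathit{Reach}$ be source-to-target reachability over a disjoint signature. Then
$$Q=\mathit{Cyc}\vee\mathit{Path}_\Lambda\vee(\mathit{Path}_{\Sigma^+}\wedge\mathit{Reach})$$
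is a Datalog query, with a program computable from a grammar for $\Lambda$.

If $\Lambda=\Sigma^+$, then $Q=\mathit{Cyc}\vee\mathit{Path}_{\Sigma^+}$, which is closed. Indeed, a negative instance with $n$ elements is explained by "there is a walk of length $n$, or a non-empty source-to-target walk of length less than $n$".

If instead $w\in\Sigma^+\setminus\Lambda$, place a marked path spelling $w$ beside an instance $(G,s,t)$ of $\mathit{Reach}$. This reduces reachability to $Q$. So the conditions of Theorem 8 hold iff $\Lambda=\Sigma^+$. ∎
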